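# Stiffness-Independent Convergence of an Implicit Metropolis-Hastings Scheme for Semialgebraic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider densities proportional to $e^{-U}$ on $\mathbb R^m$, where $U$ is a polynomial, or more generally a semialgebraic function, of degree at most $k$. A Metropolis-Hastings algorithm is constructed whose proposal is found by solving critical point equations, one coordinate at a time. In exact arithmetic with polynomial root finding, a step costs $k^{O(m)}$ operations, and the chain is uniformly ergodic with minorisation constant $k^{-O(m^2)}$. Neither bound depends on the coefficients of $U$, and no convexity, non-degeneracy or tail condition beyond integrability is assumed. A split-step Langevin version inherits the spectral gap of the diffusion at every step size, up to a factor of the same form. In contrast, reversible schemes whose proposal is a rational function of bounded degree of Gaussian or Student noise lose their gap on a family of planar polynomial potentials on which the diffusion keeps it. The main tool is a growth estimate for volumes of sections, obtained from the curvature of the Hodge metric.

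KEY WORDS: Langevin diffusions; implicit schemes; uniform ergodicity; stiffness; periods

AMS Subject Classifications: 60J22, 65C05, 14P10, 14D07

## 1 Introduction

Implicit methods are used for ordinary differential equations because their stability does not deteriorate as the equation becomes stiff. This paper asks whether a Markov chain Monte Carlo algorithm can have the same property.

The explicit Metropolis adjusted Langevin algorithm is not geometrically ergodic for light tailed targets (Roberts and Tweedie, 1996). Casella, Roberts and Stramer (2011) showed in one dimension that implicit and linearly implicit proposals repair this, and left higher dimensions open. Later work includes Pereyra (2016), Hodgkinson et al. (2021) and Dobson et al. (2026). The last of these proves geometric ergodicity of the adjusted implicit midpoint rule for two classes of convex potentials. Au et al. (2023) use implicit steps to follow a thin ridge defined by a given forward map. We know of no algorithm whose rate has been bounded uniformly over all polynomial potentials of a given degree in several variables.

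### 1.1 The problem

Let $\pi=e^{-U}/Z$ on $\mathbb R^m$, where $U$ takes values in $(-\infty,\infty]$ and $0<Z<\infty$. Put
$$\lambda(U)=\inf_f\frac{\mathbb E_\pi|\nabla f|^2}{2\,\mathrm{Var}_\pi f}.$$
For smooth $U$ this is the spectral gap of the Langevin diffusion
$$dl_t=-\tfrac12\nabla U(l_t)\,dt+dW_t. \tag{1}$$

For $k\ge2$, we write $U\in\mathcal A(m,k)$ if the boundary of $\{(u,x):u>U(x)\}$ lies in the zero set of a given non-zero real polynomial $P(u,x)$ of degree at most $k$. For polynomial $U$, take $P=U(x)-u$. Every semialgebraic potential belongs to one of these classes. Examples are rational and piecewise polynomial functions, rational powers of $|x|$, and hard polynomial constraints.

We want a $\pi$-reversible scheme with step size $\delta$ whose spectral gap satisfies
$$\mathrm{Gap}\ \ge\ c(m,k)\,\frac{\lambda\delta}{1+\lambda\delta}\qquad\text{for all }U\in\mathcal A(m,k),\ \delta>0, \tag{2}$$
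and whose cost per step depends only on $m$ and $k$.

### 1.2 The motivating example

Consider
$$U_M(x)=M(x_1^4+x_2^4-1)^2,\qquad M\ge1. \tag{3}$$
The mass lies within about $M^{-1/2}$ of a closed curve, and the diffusion travels round the curve in a time of order one for every $M$. The usual explicit and linearly implicit proposals cannot keep up, however their mean and covariance are chosen. Nor can a fixed number of Newton iterations, because the curve has no rational parametrisation (Theorem 4).

On the other hand, given $x_1$ and a level $u$, the roots of $U_M(x_1,\cdot)=u$ locate the ridge, and the distances between them give its width. We show that, when complex roots are included, information of this kind is always enough.

### 1.3 Scope of the paper

Section 2 defines the proposal. Section 3 shows that it dominates the target with constant $k^{-Cm^2}$, where $C$ is universal. Section 4 deduces uniform ergodicity and (2), and proves the negative result for (3). Section 5 treats normalising constants, volumes and block updates. The main estimate is proved in the Appendix.

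Costs are counted in exact real arithmetic. Evaluating $U$ or an elementary function, drawing a uniform variable, and finding the roots of a univariate polynomial are basic operations. The scheme uses the formula for $P$. Some such access is needed for general targets: with values and gradients alone, the cost grows with the condition number even for strongly log-concave planar densities (Chewi et al., 2023).

Our bounds are polynomial in $k$ for fixed $m$, but exponential in $m^2$. A cost polynomial in $m$ should not be expected. Rescaling $x$ makes any positive $\lambda$ as large as we please, so (2) yields a global sampler at every temperature, and minimising a quartic is NP-hard.

Algebraic sampling methods include random slicing (Breiding and Marigliano, 2020) and tropical sampling (Borinsky, 2023). Comte et al. (2000) describe the qualitative form of semialgebraic volumes with parameters. Closest to our analysis is the work of Lairez et al. (2019). They compute the volume of a fixed compact set to high precision, using the fact that volumes of sections are periods. The uniform oscillation bounds for periods due to Binyamini et al. (2010) are doubly exponential in a power of the degree. We need a polynomial growth bound, and prove one.

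## 2 The Profile Implicit Scheme

Let $D$ be the smallest even integer greater than $k$.

### 2.1 Landmarks

Let $p(t,z)$ be a real polynomial of degree at most $k$ in $t\in\mathbb R$ and $z\in\mathbb R^n$, where $0\le n\le m$. Put $\Phi(z)=1+\sum_i z_i^D$, and consider the equations
$$p(t,z)+\beta^{-1}\Phi(z)=0,\qquad \nabla_z\big(p(t,z)+\beta^{-1}\Phi(z)\big)=0. \tag{4}$$
The *landmarks* of $p$ are the finite limits, as $\beta\to\infty$, of the $t$-coordinates of complex solutions of (4). The term $\Phi$ takes care of degenerate critical points and of critical points at infinity.

No limit needs to be computed. The derivatives $\partial_{z_i}(\Phi+\beta p)$ have leading terms $Dz_i^{D-1}$. Hence the quotient of $\mathbb C[z]$ by them has the basis $\{z^\alpha:\alpha_i\le D-2\}$. Let $\Delta(\beta,t)$ be the determinant of multiplication by $\Phi+\beta p$ on this quotient. It is a real polynomial, equal to the product of the $(D-1)^n$ critical values of $\Phi+\beta p(t,\cdot)$, and $\Delta(0,t)=1$.

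Let $R(t)\not\equiv0$ be the leading coefficient of $\Delta$ as a polynomial in $\beta$. By Hurwitz's theorem the set of landmarks is
$$\Sigma(p)=\{t\in\mathbb C:R(t)=0\}.$$
It is closed under conjugation. If $n=0$ and $p\not\equiv0$, it is the set of roots of $p$.

The critical points are $O(|t|)$ for fixed $\beta$ and $O(|\beta|)$ for fixed $t$. So $\Delta$ has degree at most $D^{n+1}$ in each variable, and linear algebra and interpolation give $R$ in $k^{O(m)}$ operations.

### 2.2 The proposal

Let $\xi$ be a standard Cauchy variable, with density $\varphi$. For a finite set $\Sigma\subset\mathbb C$ with at least two points, let $q_\Sigma$ be the density of
$$\operatorname{Re}a\ \pm\ |a-b|^{\theta}\,|a-b'|^{1-\theta}\,e^{\xi}. \tag{5}$$
Here $a$ is uniform on $\Sigma$, and given $a$ the points $b,b'$ are independent and uniform on $\Sigma\setminus\{a\}$. The sign is fair, $\theta$ is uniform on $[0,1]$, and these two and $\xi$ are drawn independently. The density is a finite sum of elementary functions. We set $q_\Sigma(\operatorname{Re}a)=\infty$ for $a\in\Sigma$. If $|\Sigma|\le1$ we set $q_\Sigma=\varphi$.

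The *profile proposal* draws a level $y_0$ and then a point $(y_1,\dots,y_m)$.

1. Find the landmarks of $P(t,z)$, $z\in\mathbb R^m$. Choose one of them, $a$, uniformly, and set $y_0=\operatorname{Re}a+\xi$. (The proof of Theorem 1 shows that there is at least one.)
2. For $j=1,\dots,m$, find the landmarks $\Sigma_j$ of $P(y_0,\dots,y_{j-1},t,z)$, $z\in\mathbb R^{m-j}$. Draw $y_j$ from $q_{\Sigma_j}$.

Write $q=q_0q_1\cdots q_m$ for the density of $y=(y_0,\dots,y_m)$. Drawing from $q$ or evaluating it takes $m+1$ root findings and $k^{O(m)}$ other operations.

For polynomial $U$, and apart from the perturbation in (4), the first stage solves $\nabla U=0$. Stage $j$ solves $U=y_0$ together with $\partial_{j+1}U=\dots=\partial_mU=0$. These are the equations for the end points of a profile likelihood interval.

**Remark 1.** Take $U=Mx_1^2x_2^2+x_1^2+x_2^2$ and a level $u>0$. The landmarks for $x_1$ are $\pm\sqrt u$ and $\pm iM^{-1/2}$. The section of $\{U<u\}$ at $x_1=t$ has length $2\sqrt{(u-t^2)/(1+Mt^2)}$, so its mass is spread evenly over the scales between $M^{-1/2}$ and $\sqrt u$. This is why (5) uses complex landmarks and a random exponent.

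## 3 Properties of the Unadjusted Scheme

### 3.1 Notation and basic definitions

Put $N=D^{2m+2}$. Except in Section 4.3, $C$ denotes a universal constant which may change from line to line. Let
$$S=\{(u,x):u>U(x),\ P(u,x)\ne0\},\qquad w(y)=\frac{e^{-y_0}\mathbb 1_S(y)}{q(y)}.$$
The set $S$ is a union of connected components of $\{P\ne0\}$. The probability density $e^{-u}\mathbb 1_S(u,x)/Z$ has $x$-marginal $\pi$.

In the next two lemmas, $p$ is as in Section 2.1 and $\Sigma=\Sigma(p)$. The set $\Omega\subset\mathbb R^{1+n}$ is any union of connected components of $\{p\ne0\}$, and
$$V(t)=\mathrm{Vol}_n\{z:(t,z)\in\Omega\},\qquad \|V\|_1=\int V(t)\,dt .$$

### 3.2 Domination of the target

**Lemma 1.** *(a) If the closed complex disc with centre $t\in\mathbb R$ and radius $\varrho$ misses $\Sigma$, then*
$$V(t)\le N^C\frac{\|V\|_1}{\varrho}\qquad\text{and}\qquad V(t)\le e^{N^C}\sup_{v\le t-\varrho/50}V(v).$$

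*(b) If $\tau\in\mathbb R$ and the annulus $\{e^{s_0}\le|t-\tau|\le e^{s_1}\}$ misses $\Sigma$, then for $s_0+1\le s\le s_1-1$,*
$$e^sV(\tau\pm e^s)\le N^C\|V\|_1\left[\frac1{(s-s_0)^2}+\frac1{(s_1-s)^2}+\frac1{s_1-s_0}\right]. \tag{6}$$

PROOF: In the Appendix.

**Lemma 2.** *If $\|V\|_1<\infty$, then $V(t)\le N^C\|V\|_1\,q_\Sigma(t)$ whenever $q_\Sigma(t)<\infty$.*

PROOF: If $\Sigma$ is empty, letting $\varrho\to\infty$ in Lemma 1(a) gives $V=0$. If $\Sigma$ is a single point, that point is real. Letting $s_0\to-\infty$ and $s_1\to\infty$ in (6) gives $V=0$ off $\Sigma$, and hence everywhere, since $\Omega$ is open.

Now suppose $|\Sigma|\ge2$. Let $a$ be a landmark nearest to $t$, and put $\varrho=|t-a|$, $\tau=\operatorname{Re}a$ and $s=\log|t-\tau|$. Each triple $(a,b,b')$ in (5) has probability at least $N^{-3}$.

*Case 1: some $b\in\Sigma$ has $\varrho/20\le|a-b|\le20\varrho$.* Put $\sigma=s-\log|a-b|\le\log20$. Given the triple $(a,b,b)$, the density of (5) at $t$ is
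$$\frac{\varphi(\sigma)e^{-\sigma}}{2|a-b|}\ge\frac1{C\varrho}.$$
Lemma 1(a), with radius $\varrho/2$, gives the claim.

*Case 2: there is no such $b$.* Among the distances $|a-b|$, $b\in\Sigma$, let $r_0\ge0$ be the largest below $\varrho/20$, and let $r_1\le\infty$ be the smallest above $20\varrho$. Since $\bar a\in\Sigma$ and $|a-\bar a|\le2\varrho$, we have $|a-\tau|\le r_0/2$. Thus (6) applies with $s_0=\log(2r_0)$ and $s_1=\log(r_1/2)$. If $r_0=0$ or $r_1=\infty$, we pass to the limit, and the terms containing that end point vanish.

Let $b_0,b_1$ attain $r_0,r_1$. Up to universal factors, the three terms in (6) are bounded by the densities at $s$ of
$$\log r_0+\xi,\qquad\log r_1+\xi,\qquad\theta\log r_0+(1-\theta)\log r_1+\xi .$$
These correspond to the triples $(a,b_0,b_0)$, $(a,b_1,b_1)$ and $(a,b_0,b_1)$. Dividing by $e^s$ completes the proof. $\square$

**Theorem 1.** *There is a universal constant $C_0$ such that, with $c_{m,k}=k^{-C_0m^2}$, every $U\in\mathcal A(m,k)$ satisfies*
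$$w(y)\le Z/c_{m,k}\qquad\text{for all }y\in\mathbb R^{m+1}.$$

PROOF: Let $V_j(y_0,\dots,y_j)$ be the volume of the section of $S$ obtained by fixing the first $j+1$ coordinates. Then $V_m=\mathbb 1_S$ and $V_{j-1}=\int V_j\,dy_j$.

Markov's inequality gives $V_0(u)\le Ze^u$. Let $\varrho$ be the distance from $u$ to $\Sigma(P)$. By the second bound in Lemma 1(a),
$$e^{-u}V_0(u)\le Z\min\{1,\ e^{N^C-\varrho/100}\}.$$
If $\Sigma(P)$ were empty, this would hold for arbitrarily large $\varrho$ and force $Z=0$. So the first stage is well defined, and
$$e^{-u}V_0(u)\le \frac{N^CZ}{1+\varrho^2}\le N^CZ\,q_0(u).$$

We may assume $q(y)<\infty$. Each section of $S$ is a union of components of the set where the restriction of $P$ is non-zero. Lemma 2 therefore gives, successively, $V_j\le N^CV_{j-1}q_j<\infty$ for $j=1,\dots,m$. Hence $w\le N^{C(m+1)}Z$, and $N\le(k+2)^{2m+2}$. $\square$

## 4 Metropolis Adjusted Algorithms

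### 4.1 Introduction

The *Metropolis Adjusted Profile Scheme* (MAPS) moves from a state $x$ with $U(x)<\infty$ as follows. Set $u=U(x)+E$, where $E$ is standard exponential, and draw $y\sim q$. Move to $(y_1,\dots,y_m)$ with probability $1\wedge w(y)/w(u,x)$, and otherwise stay at $x$. If $w(u,x)=0$, accept exactly when $w(y)>0$.

This is an independence sampler for $e^{-u}\mathbb 1_S/Z$, preceded by an exact draw of $u$ given $x$. Its kernel $\mathbb K$ is therefore $\pi$-reversible.

The Langevin version, MAPS$(\delta,\ell)$, is a split-step scheme.

1. Set $L_*=x+\sqrt{\delta/2}\,\zeta$, where $\zeta\sim\mathcal N(0,I)$.
2. Starting from $x$, take $\ell\ge1$ steps of MAPS for the potential $U_*=U+|\cdot-L_*|^2/\delta$.

The polynomial $P(u-|x-L_*|^2/\delta,\,x)$ shows that $U_*\in\mathcal A(m,2k)$. For polynomial $U$, the equation $\nabla U_*(x')=0$ of the first stage is
$$x'=L_*-\tfrac\delta2\nabla U(x'),$$
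the backward Euler equation for (1). The later stages impose this equation on the coordinates not yet drawn.

Replacing step 2 by an exact draw from the density proportional to $e^{-U_*}$ gives the proximal sampler $\mathbb G_\delta$ (Lee et al., 2021), which is a discretisation of (1).

### 4.2 Convergence properties

We write $\|\cdot\|$ for total variation distance and $\|\cdot\|_0$ for the operator norm on the centred functions in $L^2(\pi)$.

**Theorem 2.** *For every $U\in\mathcal A(m,k)$, every $x$ with $U(x)<\infty$ and every $n\ge1$,*
$$\|\mathbb K^n(x,\cdot)-\pi\|\le\big(1-k^{-C_0m^2}\big)^n.$$

PROOF: By Theorem 1, the acceptance probability is at least $c_{m,k}w(y)/Z$. Integrating against $q$ gives $\mathbb K(x,\cdot)\ge c_{m,k}\pi$, and the bound follows as in Mengersen and Tweedie (1996). $\square$

**Theorem 3.** *Let $U\in\mathcal A(m,k)$, $\delta>0$ and $\gamma=1-(1-c_{m,2k})^\ell$. The kernel $\mathbb K_\delta$ of MAPS$(\delta,\ell)$ is $\pi$-reversible, and*
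$$\|\mathbb K_\delta\|_0\le1-\gamma\,\frac{\lambda\delta}{1+\lambda\delta},\qquad \sup_{x:\,U(x)<\infty}\|\mathbb K_\delta(x,\cdot)-\mathbb G_\delta(x,\cdot)\|\le1-\gamma .$$
*In particular, (2) holds with $\ell=1$, and the chain is geometrically ergodic for every $\delta$ whenever $\lambda>0$.*

PROOF: The conditional law of $x\sim\pi$ given $L_*$ has potential $U_*$. By the minorisation above, step 2 is a mixture of an exact draw from this law, with weight $\gamma$, and a kernel reversible for it. Hence
$$\mathbb K_\delta=\gamma\,\mathbb G_\delta+(1-\gamma)\,\mathbb H$$
for a $\pi$-reversible Markov kernel $\mathbb H$. This gives reversibility and the second bound.

Chen et al. (2022) prove the following. If $\mathrm{Var}_\pi f\le\alpha^{-1}\mathbb E_\pi|\nabla f|^2$ for all $f$, then a step of the proximal sampler with noise variance $\eta$ contracts the $\chi^2$ divergence by $(1+\alpha\eta)^{-2}$. Here $\alpha=2\lambda$ and $\eta=\delta/2$, so $\|\mathbb G_\delta\|_0\le(1+\lambda\delta)^{-1}$. This gives the first bound. For a reversible chain, $\|\mathbb K_\delta\|_0<1$ implies geometric ergodicity (Roberts and Rosenthal, 1997). $\square$

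### 4.3 Explicit and linearly implicit proposals

Fix a degree $d$, and a noise vector $\xi\in\mathbb R^r$ with a bounded density and a finite moment of some positive order. Call a Markov kernel on $\mathbb R^2$ *rational* if, from $x$, it either stays at $x$ or moves to
$$Y=\big(A_x(\xi),B_x(\xi)\big)\big/Q_x(\xi).$$
Here $A_x,B_x$ and $Q_x\not\equiv0$ are real polynomials of degree at most $d$. Their coefficients may be any measurable functions of $x$ and of the target, and the acceptance rule is arbitrary.

This class contains every Gaussian or Student proposal with state dependent location and scale. In particular it contains the linearly implicit, split-step and local linearisation proposals of Casella et al. (2011). For polynomial $U$ it also contains a fixed number of leapfrog steps, and a $\theta$-scheme solved by a fixed number of Newton iterations started at $x$.

**Theorem 4.** *For the potentials (3), $\inf_{M\ge1}\lambda(U_M)>0$. However, there are $C,\alpha>0$, depending only on $d$ and the law of $\xi$, such that every rational kernel reversible for $\pi_M\propto e^{-U_M}$ has spectral gap at most $CM^{-\alpha}$.*

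PROOF: *The diffusion.* Write $x=v\Gamma(\phi)$, where $v\ge0$ and $\Gamma$ parametrises the curve $x_1^4+x_2^4=1$ by arc length. Under $\pi_M$, the variables $v$ and $\phi$ are independent, and $\phi$ has a fixed positive continuous density.

The density of $v$ is proportional to $ve^{-M(v^4-1)^2}$. It increases up to a mode in $(1,2)$, and beyond the mode its logarithm has second derivative at most $-32$. Hardy's inequality on each side of the mode gives a Poincaré inequality for $v$ that is uniform in $M$.

Let $\bar f(\phi)=\mathbb E[f\mid\phi,\,v\le2]$. Since $\Pr(v\le2)$ is bounded below,
$$\mathbb E(f-\bar f)^2\le C\,\mathbb E(\partial_vf)^2\le C\,\mathbb E|\nabla f|^2,\qquad \mathrm{Var}\,\bar f\le C\,\mathbb E(\bar f')^2\le C\,\mathbb E|\nabla f|^2 .$$
This proves the first claim.

*The proposal.* We may take $M$ large, and we allow $\alpha>0$ to decrease from line to line. Put $\epsilon=M^{-1/4}$ and $T=\{|x_1^4+x_2^4-1|\le\epsilon\}$, so that $\pi_M(T^c)\le C\epsilon$. For a polynomial $G$ of degree at most $4d$ with coefficient norm one, the Remez inequality and the moment assumption give
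$$\Pr(|G(\xi)|\le h)+\Pr(|G(\xi)|\ge1/h)\le Ch^\alpha. \tag{7}$$

Normalise the coefficients of $(A,B,Q)=(A_x,B_x,Q_x)$ to lie on the unit sphere, and put $G=A^4+B^4-Q^4$. The Fermat quartic has positive genus. So any normalised real solution of $A_0^4+B_0^4=Q_0^4$ has the form $(A_0,B_0)=\psi Q_0$ for a constant $\psi$ on the curve. Choose measurably a solution nearest to $(A,B,Q)$, and call its constant $\psi(x)$. By the Łojasiewicz inequality, the distance to this solution is at most $C|G|^\alpha$, where $|G|$ is the coefficient norm.

If $|G|\ge\sqrt\epsilon$, note that $Y\in T$ requires $|G(\xi)|\le\epsilon Q(\xi)^4$. By (7) this has probability at most $C\epsilon^\alpha$. If $|G|<\sqrt\epsilon$, the coefficients of $(A,B)-\psi(x)Q$ are at most $C\epsilon^\alpha$, and the norm of $Q$ is bounded below. Then (7) shows that $Y$ is close to $\psi(x)$. In both cases,
$$\Pr\big(Y\in T,\ |Y-\psi(x)|>\epsilon^\alpha\big)\le C\epsilon^\alpha .$$

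*The gap.* Let $(X_0,X_1)$ be a stationary transition. By reversibility, with probability at least $1-C\epsilon^\alpha$, either $X_1=X_0$, or both $|X_1-\psi(X_0)|$ and $|X_0-\psi(X_1)|$ are at most $\epsilon^\alpha$. Thus for a fixed bounded Lipschitz function $g$, the function $f=g+g\circ\psi$ satisfies
$$\mathbb E\big(f(X_1)-f(X_0)\big)^2\le C\epsilon^\alpha .$$

Fix four such functions $g\ge0$ with disjoint supports, each equal to one near some point of the curve. For at least one of them, $\pi_M(f>0)\le1/2$. Also $\pi_M(f\ge1)$ is bounded below. So $\mathrm{Var}f$ is bounded below, and the gap is at most $C\epsilon^\alpha$. $\square$

## 5 Extensions

### 5.1 Normalising constants and volumes

**Corollary 1.** *Let $U\in\mathcal A(m,k)$ and $\epsilon,\eta\in(0,1)$. The average of $w$ over $\lceil3k^{C_0m^2}\epsilon^{-2}\log(2/\eta)\rceil$ independent profile proposals is an unbiased estimator of $Z$. It has relative error at most $\epsilon$ with probability at least $1-\eta$.*

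PROOF: We have $\mathbb E_qw=Z$ and $0\le w\le Z/c_{m,k}$. Apply Chernoff's bound. $\square$

Take $U=0$ on a set of finite positive volume and $U=\infty$ outside it. If the set is a Boolean combination of $s$ polynomial inequalities of degree at most $k$, then $U\in\mathcal A(m,sk+1)$. Its volume is therefore found to fixed relative accuracy in $(sk)^{O(m^2)}$ operations, however thin or unbounded the set is.

### 5.2 Block updates

Let $U$ be a polynomial of degree at most $k$ in any dimension. Consider a random scan Gibbs sampler with blocks of size at most $b$, and replace each conditional draw by one step of MAPS. By the proof of Theorem 2, the new kernel dominates $c_{b,k}$ times the Gibbs kernel. Its spectral gap is therefore at least $c_{b,k}$ times that of the exact Gibbs sampler. This factor does not depend on the total dimension.

## 6 Conclusion

For semialgebraic potentials, solving the profile equations gives a Metropolis-Hastings algorithm whose rate is controlled by the dimension and the degree alone. Rational proposals of bounded degree do not achieve this, even in the plane.

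The constant $C_0$ has not been evaluated, and we have not studied rounding errors or practical performance. It is also open whether $m^2$ can be replaced by $m$ in the exponent.

## Appendix: proof of Lemma 1

### Preliminaries

Given a disc, we map it affinely onto the unit disc and write $\mathsf M_f(r)=\sup_{|t|\le r}|f(t)|$. A *local system of holomorphic functions* is a finite-dimensional space of germs that can be continued along every path and is preserved by continuation round loops.

Wronskians and the factorisation used below appear in the study of Abelian integrals by Ilyashenko and Yakovenko (1995). Integrating the curvature of a metric on a flat bundle over a hyperbolic curve is also a familiar device (Simpson, 1990; Eskin et al., 2018). The next lemma combines the two.

**Lemma 3.** *Let $\mathcal X$ be $\mathbb C$ with between $2$ and $N$ points removed, with hyperbolic metric $\rho|dt|$ of curvature $-1$. Let $\mathcal V$ be a local system of holomorphic functions on $\mathcal X$, of rank $r\le N$. Assume that:*

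*(i) its fibres carry Hermitian norms for which $t\mapsto\log\|f\|_t$ is $N$-Lipschitz in the hyperbolic metric, for every non-zero branch $f$;*

*(ii) in sectors, every branch is $O(|t-a|^{-N})$ at each removed point $a$ and $O(|t|^N)$ at infinity.*

*Then $\mathsf M_f(1/2)\le e^{N^C}\mathsf M_f(1/50)$ for every disc in $\mathcal X$ and every branch $f$ on it.*

The conclusion does not depend on the constants implied in (ii).

PROOF: *Step 1: a global bound.* The dual norms on $\mathcal V^*$ also satisfy (i). On the universal cover, average their squares against a smooth radial kernel of hyperbolic radius $1/N$. The new metric descends to $\mathcal X$ and is within a universal factor of the old one. In a flat frame that is orthonormal at a given point, its first and second derivatives there are at most $CN$ and $CN^2$, in hyperbolic units. So its Chern curvature is at most $CN^2\rho^2$ in operator norm, and the curvature on each exterior power is at most $CN^3\rho^2$.

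For $1\le j\le r$, define a holomorphic section $F_j\not\equiv0$ of $\Lambda^j\mathcal V^*$ by the Wronskian:
$$F_j(t)(f_1,\dots,f_j)=W(f_1,\dots,f_j)(t).$$
The function $u_j=\log\|F_j\|$ is single valued. By the curvature bound, its Laplacian is at least $-CN^3\rho^2$ in the sense of distributions.

By (i), the norms of flat sections vary at most like powers of a logarithm in sectors at the punctures. With (ii) and Cauchy's estimates, this gives
$$u_j\le3N^2\log\frac1{|t-a|}+O(1)\ \text{ near }a,\qquad u_j\le3N^2\log|t|+O(1)\ \text{ near }\infty .$$

Let $\nu=CN^3\rho^2\,dA+3N^2\sum_a\delta_a$. By Gauss-Bonnet, $\nu(\mathbb C)\le CN^4$. Put
$$G(t)=\int\log\frac{|t-t'|}{1+|t'|}\,d\nu(t').$$
Then $u_j+G$ is subharmonic on $\mathcal X$ and bounded above near each $a$, so it extends subharmonically to $\mathbb C$. Both $G$ and $u_j+G$ are at most $CN^4\log|t|+O(1)$ at infinity. Each is therefore a constant plus a potential of the displayed form, of mass at most $CN^4$.

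The mean oscillation of $\log|t-t'|$ over any disc is bounded by a universal constant. Hence *the mean oscillation of $u_j$ over any disc is at most $CN^4$.*

*Step 2: a good basis.* Normalise the given disc, and let $|\cdot|_0$ be the constant flat metric that agrees with ours at $t=0$. By the Schwarz lemma and (i), $\log|F_j|_0$ is within $CN^2$ of $u_j$ on $|t|\le9/10$. Let $\bar u_j$ be the mean of $\log|F_j|_0$ over this smaller disc.

Since $\log|F_j|_0$ is subharmonic, Step 1 gives $\log|F_j|_0\le\bar u_j+CN^4$ on $|t|\le4/5$. By Markov's inequality there is a point $|t_0|\le1/100$ at which $\log|F_j(t_0)|_0\ge\bar u_j-CN^5$ for every $j$.

Choose a basis $f_1,\dots,f_r$, orthonormal for the corresponding constant metric on $\mathcal V$, such that $f_i$ vanishes to order at least $i-1$ at $t_0$. Put $W_j=W(f_1,\dots,f_j)$. Then $|W_j|\le|F_j|_0$. Equality holds at $t_0$, because every other Wronskian of $j$ basis elements vanishes there. Thus $w_j=W_j/W_j(t_0)$ satisfies
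$$w_j(t_0)=1,\qquad|w_j|\le e^{CN^5}\ \text{ on }|t|\le4/5. \tag{8}$$

By the Poisson-Jensen formula, $w_j$ has $O(N^5)$ zeros $z_i$ in $|t|\le3/4$, and
$$\frac{w_j'}{w_j}=\sum_i\frac1{t-z_i}+O(N^5)\qquad\text{on }|t|\le2/3, \tag{9}$$
with universal implied constants.

*Step 3: factorisation.* Put $w_0=1$ and $b_j=w_j'/w_j-w_{j-1}'/w_{j-1}$. For a branch $f$, define $g_1=f$ and $g_{j+1}=g_j'-b_jg_j$. Frobenius' identity gives $g_{j+1}=W(f_1,\dots,f_j,f)/W_j$, so $g_{r+1}=0$. The vector $g=(g_1,\dots,g_r)$ therefore satisfies
$$|g'|\le\Big(1+\sum_j|b_j|\Big)|g|. \tag{10}$$

By (8), $|w_j-1|\le1/2$ within distance $e^{-CN^5}$ of $t_0$. Applying Cauchy's estimate $r$ times on this small disc gives $|g(t_0)|\le e^{N^C}\mathsf M_f(1/50)$.

There are $O(N^6)$ zeros in all. We can therefore choose a circle about $t_0$ of radius in $[0.55,0.6]$, and a radial segment from $t_0$ to it, both at distance at least $e^{-N^C}$ from every zero. By (9), the integral of $\sum_j|b_j|$ along this path is at most $N^C$. Gronwall's inequality and (10) give $|f|\le e^{N^C}\mathsf M_f(1/50)$ on the circle. The maximum principle finishes the proof. $\square$

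### Volumes as periods

If $n=0$, then $V$ is constant on real intervals that miss $\Sigma$, and Lemma 1 is immediate. Assume $n\ge1$. For real $\beta$ put
$$V_\beta(t)=\mathrm{Vol}_n\{z:(t,z)\in\Omega,\ \Phi(z)+\beta p(t,z)<0\}.$$
Then $V_\beta+V_{-\beta}\uparrow V$ as $\beta\to\infty$. A compact set that misses $\Sigma$ also misses the roots of $\Delta(\pm\beta,\cdot)$ for large $\beta$. So it suffices to prove Lemma 1 for $V_\beta$, on a disc or annulus that misses the roots of $\Delta(\beta,\cdot)$.

Fix such a $\beta$. Let $\mathcal X$ be the complement of these roots and of two further points lying outside the disc or annulus. For $t\in\mathcal X$ let
$$X_t=\{z\in\mathbb C^n:\Phi(z)+\beta p(t,z)=0\}.$$
Its projective closure $\bar X_t$ is smooth. It meets the hyperplane at infinity transversally, in the fixed Fermat variety $Y$. Hence $H_{n-1}(X_t)$ and $H_{n-1}(\bar X_t)$ form local systems on $\mathcal X$. Their ranks are at most $D^{n+1}$.

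A flat class $\gamma_t\in H_{n-1}(X_t)$ has a holomorphic *period*
$$I(t)=\int_{\gamma_t}z_1\,dz_2\wedge\dots\wedge dz_n$$
(see Arnold et al., 1988). We use four facts.

**(A) On a real interval in $\mathcal X$, $V_\beta$ is a period.** The section defining $V_\beta(t)$ is a union of components of the bounded set $\{\Phi+\beta p(t,\cdot)<0\}$. Its boundary is a smooth cycle in $X_t$, which moves by an isotopy as $t$ varies. Apply Stokes' theorem.

**(B) In sectors, periods are bounded at finite punctures and are $O(|t|^n)$ at infinity.** Consider the hypersurfaces defined by $\sum z_i^D$ plus lower order terms with bounded coefficients. They are transversal to all sufficiently large spheres, so their homology is carried by a fixed ball.

Hardt's triviality theorem (Bochnak et al., 1998) splits the coefficient set into finitely many pieces. Over each piece, a homology basis is given by semialgebraic families of cycles in that ball. By Crofton's formula these cycles have bounded volume, and so they have bounded periods. A sector splits into finitely many connected parts, on each of which $\gamma_t$ is a fixed combination of these cycles. This proves the first claim. The substitution $z=tz'$ reduces the second claim to the same argument.

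**(C) If $\gamma_t$ maps to zero in $H_{n-1}(\bar X_t)$, then it has trivial monodromy and $I^{(n+1)}=0$.** By the Gysin sequence, such classes come from the constant local system $H_{n-2}(Y)$. Their periods are therefore single valued. By (B) they are polynomials of degree at most $n$.

**(D) The Hodge norm on $H_{n-1}(\bar X_t;\mathbb C)$ satisfies condition (i) of Lemma 3.** By Poincaré duality, this local system is a polarisable variation of Hodge structure of weight $n-1$. Let $\mu$ be its rank and $\Theta\,dt$ its Higgs field. We use two standard formulas of Griffiths (see Schmid, 1973; Simpson, 1990). With Hilbert-Schmidt norms, and for flat $v$, they give
$$\big|\partial_t\log\|v\|\big|\le|\Theta|,\qquad \partial_t\partial_{\bar t}\log|\Theta|^2\ge\frac{|[\Theta,\Theta^*]|^2}{|\Theta|^2}\quad\text{where }\Theta\ne0.$$

Let $J$ act on the Hodge summand $H^{i,n-1-i}$ as multiplication by $i$. Then $[J,\Theta]=-\Theta$, so
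$$|\Theta|^2=\big|\mathrm{tr}\,J[\Theta,\Theta^*]\big|\le n\sqrt\mu\,\big|[\Theta,\Theta^*]\big| .$$
Hence $\partial_t\partial_{\bar t}\log|\Theta|^2\ge|\Theta|^2/(n^2\mu)$. The Ahlfors-Schwarz lemma now gives $|\Theta|\le n\sqrt\mu\,\rho$. So the Lipschitz constant of $\log\|v\|$ is at most $2n\sqrt\mu\le N$.

Now let $\mathcal V$ be the local system of the derivatives $I^{(n+1)}$. By (C), it is a quotient of a subsystem of $H_{n-1}(\bar X_t;\mathbb C)$. Condition (i) passes to subsystems and to quotients, so (D) gives (i) for $\mathcal V$. Condition (ii) follows from (B) and Cauchy's estimates.

Apply Lemma 3 to $I^{(n+1)}$, and recover $I$ by Taylor's formula and Cauchy's estimates. For every period and every disc in $\mathcal X$ we obtain
$$\mathsf M_I(1/2)\le e^{N^C}\,\mathsf M_I(1/25). \tag{11}$$

### Proof of statement (a)

Normalise the disc by a translation and a positive dilation. By (A), $V_\beta$ agrees with a period $I$ on its real diameter. Let $B$ be the supremum of $|I|$ on $[-1/25,-1/50]$. The two-constants theorem gives $\mathsf M_I(1/25)\le B^\alpha\,\mathsf M_I(1/2)^{1-\alpha}$ for a universal $\alpha>0$. Together with (11), this yields
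$$\mathsf M_I(1/2)\le e^{N^C}B, \tag{12}$$
which proves the second inequality.

For the first, we use Nikolskii's inequality. It states that the supremum of a polynomial of degree at most $L$ on an interval is at most $CL^2$ times its mean absolute value there.

Let $B'\ge B$ be the supremum of $|I|$ on $[-1/4,1/4]$. By (12), we can take $L=N^C$ so large that the Taylor polynomial of $I$ of degree $L$ is within $e^{-L/2}B'$ of $I$ on this interval. Then
$$B'\le CL^2\int_{-1/4}^{1/4}|I|+CL^2e^{-L/2}B'.$$
Absorbing the last term and undoing the normalisation gives the first inequality. $\square$

### Proof of statement (b)

Continue $V_\beta$ from the chosen ray to a period $I$ on the universal cover of the annulus. Put
$$F(s)=e^sI(\tau\pm e^s)/\|V_\beta\|_1,\qquad s_0<\operatorname{Re}s<s_1 .$$
The cases $\|V_\beta\|_1\in\{0,\infty\}$ are trivial. On the real axis $\int|F|\le1$, and statement (a) gives $|F|\le N^C$ on $[s_0+1,s_1-1]$.

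Let $L$ be a sufficiently large fixed power of $N$. The last bound already proves (6) if $s_1-s_0<4L$, or if $s$ is within $L$ of an end point. We assume that neither holds.

*Monodromy.* We use a quantitative form of Borel's proof of the monodromy theorem (see Schmid, 1973). The central circle of the annulus has hyperbolic length at most $2\pi^2/(s_1-s_0)$. By (D), the eigenvalues of its monodromy on $H_{n-1}(\bar X_t)$ have modulus at most $\exp(2\pi^2N/L)<2^{1/(4N)}$.

This monodromy is an invertible integer matrix. A non-zero algebraic integer of degree at most $N$ that is not a root of unity has a conjugate of modulus at least $2^{1/(4N)}$ (Dimitrov, 2019). So all the eigenvalues are roots of unity. Their degrees are at most $N$, so their orders are at most $2N^2$. By (C), the same is true on $H_{n-1}(X_t)$.

The shift $s\mapsto s+2\pi i$ acts on $F$ through this monodromy. Its Jordan form and Laurent expansion give a unique representation
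$$F(s)=\sum_{\kappa\in\Lambda}e^{\kappa s}p_\kappa(s),\qquad\deg p_\kappa<N. \tag{13}$$
Here $\Lambda$ is a union of at most $N$ cosets of $\mathbb Z$ in $\mathbb Q$, with denominators at most $2N^2$. We set $p_0=0$ if $0\notin\Lambda$.

*Coefficients.* Fix $\sigma\in[s_0+1,s_1-1]$. Apply (12) and statement (a) on the disc of radius $e^\sigma/2$ about $\tau\pm e^\sigma$. Then apply (11) along a chain of $CN$ discs of the same radius, with centres on the circle $|t-\tau|=e^\sigma$. This gives
$$|F(\sigma+iv)|\le e^{N^C},\qquad0\le v\le2\pi N .$$

Group the terms of (13) as
$$F(\sigma+z)=\sum_{l,j}e^{\kappa_lz}z^jh_{l,j}(z),$$
where $\kappa_l\in[0,1)$, each $h_{l,j}$ is $2\pi i$-periodic, and there are at most $N$ terms. For $z\in[0,2\pi i]$, the numbers $h_{l,j}(z)$ are recovered from the values $F(\sigma+z+2\pi i\nu)$, $0\le\nu<N$, by solving a confluent Vandermonde system. Its nodes $e^{2\pi i\kappa_l}$ lie on the unit circle and are at least $N^{-4}$ apart. By Cramer's rule, $|h_{l,j}(z)|\le e^{N^C}$.

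The same bound holds for the Fourier coefficients of $h_{l,j}$. Thus, for real $s$,
$$|e^{\kappa s}p_\kappa(s)|\le e^{N^C}(1+|s-\sigma|)^N\,e^{\kappa(s-\sigma)}. \tag{14}$$

*Conclusion.* Use (14) with $\sigma=s_1-1$ for $\kappa>0$, and with $\sigma=s_0+1$ for $\kappa<0$. Every non-zero $\kappa$ has $|\kappa|\ge1/(2N^2)$, and the exponent $C$ in (14) does not depend on $L$. Taking $L$ large and summing the geometric series gives
$$|F(s)-p_0(s)|\le\frac1{(s-s_0)^2}+\frac1{(s_1-s)^2}\qquad\text{on }[s_0+L,\ s_1-L].$$

The integral of $|p_0|$ over this interval is therefore at most $3$. The interval has length at least $(s_1-s_0)/2$, so Nikolskii's inequality gives $|p_0|\le CN^2/(s_1-s_0)$ on it. This proves (6). $\square$
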